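# On the Convergence of the Finite-State Interactive Capacity to the General One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-state interactive protocols can be simulated over a noisy channel at its Shannon capacity, and so can almost all Markovian protocols of any fixed order. This paper asks how much a bounded state-space helps in the worst case. We consider binary-input memoryless channels, protocols in which the parties alternate single bits, and coding schemes with a predetermined order of speakers. In this setting, it is shown that the interactive capacity of $M$-state protocols exceeds that of protocols with unlimited memory by at most $cM^{-\gamma}$, where $c,\gamma>0$ are absolute constants. The bound already holds for Markovian protocols. The finite-state capacities therefore converge to the general interactive capacity, uniformly in the channel, and Shannon capacity is achievable for every number of states only if it is achievable with no restriction on memory.

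## I. Introduction

A transmitter that knows its whole message in advance can protect it with one long code, and so communicate reliably at any rate below the Shannon capacity $\mathsf C_{\mathsf{Sh}}$. Two parties holding a conversation cannot do this directly. What Alice says next depends on what Bob has just said, so neither of them ever holds a long block that is ready to be encoded. Schulman [2] showed that conversations can still be simulated over a noisy channel at a positive rate. The best rate that works for all of them is the interactive capacity $\mathsf C_{\mathsf I}$.

Many conversations have a short memory. In a board game, a player may choose each move from the position and the move number, with no regard to how the position arose. Ben-Yishai, Kim, Oshman and Shayevitz [1] modeled this by the family $\Phi_M$ of $M$-state protocols, and found that short memory can bring long codes back into play. Their *vertical simulation* cuts a protocol into segments and runs all the segments side by side. It attains $\mathsf C_{\mathsf{Sh}}$ for every two-state protocol, and for almost all members of many larger families. They also gave a three-state protocol that defeats both of their methods for handling the unknown initial states of the segments, and left open what other schemes might achieve.

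Their work leads to a sequence of capacities
$$\mathsf C_{\mathsf{Sh}}=\mathsf C_{\mathsf I}(\Phi_2)\ge \mathsf C_{\mathsf I}(\Phi_3)\ge \mathsf C_{\mathsf I}(\Phi_4)\ge\cdots\ge \mathsf C_{\mathsf I},$$
and to the question of its limit. There is no evident reason for the limit to be $\mathsf C_{\mathsf I}$. The number of states stays fixed while the length grows, so a finite-state protocol has a description of linear size, and its distant future depends on its past through only $\log M$ bits. A general protocol has neither property.

In this work we determine the limit, in the model of [1]: binary-input memoryless channels, protocols that alternate single bits, and schemes with a predetermined order of speakers. We prove that
$$0\le \mathsf C_{\mathsf I}(\Phi_M)-\mathsf C_{\mathsf I}\le cM^{-\gamma}$$
for absolute constants $c,\gamma>0$. Thus any scheme for $M$-state protocols, however it uses the finiteness of the state-space, implies a scheme for unlimited memory at nearly the same rate. Likewise, any upper bound on $\mathsf C_{\mathsf I}$ holds, up to an additive $\Delta$, for protocols with $\mathrm{poly}(1/\Delta)$ states.

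The proof has two parts. First, we give an ensemble of reversible Markovian protocols that every constant-rate scheme must process essentially in order. Second, we show how the parties can run such a scheme on a protocol with unlimited memory, by making up the finite-state transmission functions only as they are needed. This works for stretches exponentially longer than the memory of the Markovian protocol, which is the source of the polynomial bound.

Section II formulates the problem and reviews earlier work, and Section III defines finite-state protocols. Section IV introduces the objects used in the reduction. Sections V and VI contain the two parts of the proof, which are combined in Section VII. Section VIII concludes.

## II. The Interactive Communication Problem

A *protocol* of length $n$ consists of functions $\phi_i:\{0,1\}^{i-1}\to\{0,1\}$, $1\le i\le n$. Alice knows those with odd $i$, and Bob knows those with even $i$. The *transcript* $\tau$ is given by $\tau_i=\phi_i(\tau^{i-1})$.

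The parties communicate, without feedback, over a memoryless channel with a binary input, an arbitrary output alphabet and $\mathsf C_{\mathsf{Sh}}>0$. A *coding scheme* uses the channel $N$ times, and the sender in each use is fixed in advance. Each input is a deterministic function of the sender's part of the protocol and of the outputs that the sender has received. In the end both parties estimate $\tau$, and the scheme errs if either estimate is wrong.

A rate $R$ is *achievable* for a family of protocols if there are schemes with $N\le n/R$ whose maximal error probability over the length-$n$ members tends to zero. The supremum of the achievable rates for a family $\Pi$ is $\mathsf C_{\mathsf I}(\Pi)$. For the family of all protocols we write $\mathsf C_{\mathsf I}$.

Logarithms are binary, and the constants in $O(\cdot)$ are absolute unless stated otherwise. For $X$ taking values in a finite set, the *deficiency* $\operatorname{def}(X\mid G)$ is the divergence of the conditional law of $X$ from the uniform law. It is a function of $G$. Deficiency is convex, obeys the chain rule, and is superadditive over the coordinates of a vector. By Pinsker's inequality, its square root bounds the total variation distance from uniform. We also write
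$$\Delta(X;Y\mid G)=d_{\rm TV}\big(P_{XY|G},\ \mathrm{Unif}\times P_{Y|G}\big).$$

### A. Background

For the binary symmetric channel with small crossover probability $\varepsilon$, Kol and Raz [3] proved $\mathsf C_{\mathsf I}\ge1-O(\sqrt{h(\varepsilon)})$, where $h$ is the binary entropy. They gave a matching upper bound for protocols with longer turns. Haeupler [4] achieved $1-O(\sqrt\varepsilon)$ for alternating protocols and conjectured that this is optimal. Explicit lower bounds at fixed noise appear in [5], [6], and the cost of arbitrary speaking orders is studied in [7]. Higher rates for restricted families were obtained in [8] for protocols with long messages, in [9] for first-order Markovian protocols, and in [1], which is the closest work to ours. We know of no earlier upper bound on $\mathsf C_{\mathsf I}(\Phi_M)$ that approaches $\mathsf C_{\mathsf I}$.

Several of our tools are borrowed.

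- Information sent before a pointer is known is diluted over its possible values. This is the basis of the pointer-jumping bounds of [10] and [3].
- Conditioning on one party's earlier inputs and the other's later inputs is used in [11], as is the correction of a transcript by locating first disagreements. We combine the latter with the halving rule [12].
- Our ensemble is a Feistel network [13]. The hardness of composing permutations held alternately by two parties is studied in [14].
- Section VI resembles the simulators of [15], which sample a short-input function lazily so as to match a random function on long inputs.
- The Appendix uses layered retransmission as in [2], [3], [5], and draws randomness from the channel as in [5].

## III. Finite-State Protocols

**Definition 1** ([1]). An *$M$-state protocol* has a state-space $S$ of size $M$, together with an initial state $s_0$ and a state-advance function $\eta:S\times\{0,1\}\to S$ that both parties know. Its transcript is generated by
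$$\tau_i=\psi_i(s_{i-1}),\qquad s_i=\eta(s_{i-1},\tau_i),$$
where $\psi_i$ is known to Alice for odd $i$ and to Bob for even $i$. The family of these protocols is $\Phi_M$.

**Example 1.** In a *Markovian protocol of order $k$*, the state consists of the last $k$ transcript bits and is initially zero. We denote this family by $\mathcal M_k$.

Unused states may be added to a protocol, and constant functions $\psi_i$ amount to one-way communication. Hence, for $2^k\le M$,
$$\mathsf C_{\mathsf I}\le \mathsf C_{\mathsf I}(\Phi_M)\le \mathsf C_{\mathsf I}(\mathcal M_k)\le \mathsf C_{\mathsf{Sh}}\le1. \tag{1}$$

## IV. Basic Concepts of the Reduction

Throughout, $D$ is a power of two exceeding a sufficiently large absolute constant.

### A. List Schemes

From a scheme for Markovian protocols we shall extract a short scheme that performs only the following weak task.

**Definition 2.** Draw a protocol of length $L$ uniformly at random. A *$(D,L,\Lambda)$ list scheme* uses the channel at most $D$ times, in a predetermined order, after which each party outputs at most $\Lambda$ strings of length $L$. Its *progress* is the largest $j$ such that both lists contain a string beginning with $\tau^j$, or zero if a list is empty. The supremum of the expected progress is denoted by $\Gamma(D,L,\Lambda)$.

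Randomization does not increase $\Gamma$, since the random choices can be fixed by averaging. The next lemma, proved in the Appendix, says that expected progress can be turned into reliable simulation.

**Lemma 1.** If $L\le D^2$ is even and $\Lambda\le D^{800}$, then $\Gamma(D,L,\Lambda)\le D\,\mathsf C_{\mathsf I}+O(\log^3D)$.

### B. Reversible Protocols

Set
$$\ell=100\log D,\quad w=100,\quad J=110D,\quad \delta=D^{-6},\quad \xi=D^{-8},\quad \theta=2^{-\ell/4}=D^{-25}.$$

A *block* is a string of $\ell$ bits, and a *strategy* is one party's part of a protocol of length $\ell$. Strategies $a$ of Alice and $b$ of Bob produce a block $\langle a,b\rangle$, which is the unique block consistent with both. If one strategy is fixed and the other is uniform, then $\langle a,b\rangle$ is uniform over $2^{\ell/2}$ blocks.

A *key* is a string of $w+1$ blocks. An *index* is a pair $e=(j,u)$ consisting of a *level* $j\ge1$ and a key $u$. For each index, Alice holds a strategy $A_e$ and Bob holds a strategy $B_e$. These *entries* are independent and uniform. The transcript consists of the blocks
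$$z_j=z_{j-w-2}\oplus\langle A_{j,u_j},B_{j,u_j}\rangle,\qquad u_j=(z_{j-w-1},\dots,z_{j-1}), \tag{2}$$
where $z_j=0$ for $j\le0$. This is a Markovian protocol of order $(w+3)\ell$. We call the indices $(j,u_j)$, and their entries, *true*.

The protocol is *reversible*: once the entries of level $j$ are fixed, the map $(z_{j-w-2},u_j)\mapsto(u_j,z_j)$ is a bijection.

We write $z^i=(z_1,\dots,z_i)$. We write $A_j$ for Alice's entries of level $j$, and $A_{>j}$ for those of higher levels. Indices are ordered by level and then by key, and $A_{<e}$ denotes the entries that precede $e$. Everything stated below for Alice applies symmetrically to Bob.

## V. Failure of Vertical Simulation for Reversible Protocols

Fix any scheme $\Sigma$ for Markovian protocols of order $(w+3)\ell$ and length $n$, with $N=TD\ge\max(n,D^2)$ channel uses. Run it on the first $K=\lfloor n/\ell\rfloor$ blocks of (2), followed by zeros. To avoid boundary cases, we let the entries and the recursion continue up to level $2N$. The scheme does not see the levels above $K$.

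### A. The Frontier

Let $H_t$ consist of all channel inputs and outputs up to time $t$. Given $(H_t,z^i)$, the arrays $A$ and $B$ are independent. Moreover, $A$ is uniform over the arrays that are consistent with $z^i$ and that produce Alice's inputs from the outputs she received. This *product property* holds because the likelihood factors into a condition on $A$, a condition on $B$, and channel terms.

The property survives further conditioning on a function of $(A,H_t,z^i)$ or of $(B,H_t,z^i)$. It also holds for a random pair $(t,i)$, provided that the event of the pair taking a given value is determined by the corresponding $(H_t,z^i)$.

Define
$$\alpha_e(t)=\operatorname{def}(A_e\mid H_t,A_{<e}),$$
and say that $e$ is *marked by Alice* at time $t$ if $\alpha_e(t)>\delta$. This quantity depends only on $A$ and on the symbols that Alice sent and received. Conditioning on $B$ does not change it, so by convexity it is a submartingale with respect to $(H_t,A_{<e},B)$. By the chain rule,
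$$\sum_e\mathbb E\,\alpha_e(N)=I(A;H_N)\le N. \tag{3}$$
Note that if $e$ has level $j$, then $(A_{<e},B)$ determines $z^{j-1}$.

Let $\hat A_i$ be the vector of Alice's entries that are reachable within $w$ blocks after $z^i$. For each $1\le r\le w$ and each string $y$ of $r-1$ blocks, it contains the entry of level $i+r$ whose key is the last $w+1$ blocks of $(z^i,y)$. These entries are distinct.

**Definition 3.** The pair $(t,i)$ is *fresh* if
$$\Delta(\hat A_i;A_{>i+w}\mid H_t,z^i)\le\xi\quad\text{and}\quad\Delta(\hat B_i;B_{>i+w}\mid H_t,z^i)\le\xi .$$
The *frontier* starts at $F_0=0$, and $F_t$ is the least $i\ge F_{t-1}+\mathbb 1(D\text{ divides }t)$ for which $(t,i)$ is fresh. It is *driven past* $p$ at time $t$ if $F_{t-1}+\mathbb 1(D\text{ divides }t)\le p<F_t$.

The pair $(0,0)$ is fresh, and so is every pair with $i\ge K$. Hence $F_N\le K+T\le N$. The event $\{F_t\le i\}$, and on it the values $F_0,\dots,F_t$, are determined by $(H_t,z^i)$. The frontier is only a tool of the analysis, and the parties need not know it.

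Freshness concerns only $w$ levels. Reversibility extends its effect to the whole future.

**Lemma 2.** Let $0\le t\le N$, $F=F_t$ and $1\le r\le w$, and put $H_{N+1}=H_N$.

(a) Consider a set of at most $\Lambda$ strings, each having between $r$ and $w$ blocks, that is determined by $(A,H_{t+1},z^F,B_{>F+w})$. The probability that $z_{F+1}z_{F+2}\cdots$ begins with one of them is at most $\xi+2\Lambda2^{-r\ell/2}$.

(b) Consider a set of at most $\Lambda$ indices that is determined by $(A,H_{t+1},z^F)$. The probability that it contains a true index of level above $F+r$ is at most $\xi+2\Lambda2^{\ell-r\ell/2}$.

*Proof.* Condition on $(H_t,z^F)$. At a cost of $\xi$, we may take $\hat B_F$ to be uniform and independent of $(A,B_{>F+w})$. Fix $A$ and $B_{>F+w}$, and draw in advance the output that use $t+1$ would give for each input. The set in (a) then has only two possible values, one for each input. Each of their strings occurs with probability at most $2^{-r\ell/2}$. This proves (a).

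For (b), a true key of level $j$ with $F+r<j\le F+w$ contains $z_{F+1},\dots,z_{F+r}$. If $j>F+w$, try all $2^\ell$ values of $z_{j-w-2}$ and run (2) backwards, using $A$ and $B_{>F+w}$. This gives at most $2^\ell$ candidates for $(z_{F+1},\dots,z_{F+r})$. Now apply (a). ∎

### B. The Frontier Passes Marked Blocks

Call block $i\ge1$ *defective* if the frontier is driven past $i+1$ at a time when $(i,u_i)$ is not marked by both parties.

**Lemma 3.** The expected number of defective blocks is $O(N/D^2)$.

*Proof.* Fix $i\le N$, and let $\sigma_i$ be the first time at which $F_t\ge i$, or $N$ if there is none. The frontier is forced to move every $D$ steps, so it can be driven past $i+1$ only at one of the times $\sigma=\min(\sigma_i+d,N)$, $0\le d\le2D$. Fix $d$. The event $\{\sigma=t\}$ is determined by $(H_t,z^{i-1})$. We bound the probability that $(\sigma,i+1)$ is not fresh although $(i,u_i)$ is not marked by Alice at time $\sigma$.

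Put $G=(H_\sigma,z^{i-1})$, $G'=(G,z_i)$, $j=i+w+1$, and
$$\kappa_i=I(A_i,\dots,A_j;H_N,z^{2N}\mid A_{>j})+I(B_i,\dots,B_j;H_N,z^{2N}\mid B_{>j}).$$
The chain rule, applied from the last level to the first, gives $\sum_i\kappa_i\le2(w+2)(N+2N\ell)$.

*Step 1: the block $z_i$ is spread out.* Call a block $v$ *light* if, given $G$, the entry $A_{i,u_i}$ is consistent with $v\oplus z_{i-w-2}$ with probability at most $\theta$. Otherwise call it *heavy*. For any fixed strategy of Bob, these probabilities sum to one over the values that $z_i$ can take, so at most $1/\theta$ of those values are heavy. A uniform entry would therefore give a heavy $z_i$ with probability at most $2^{-\ell/2}/\theta=\theta$. Conditioning on $(G,A_{<(i,u_i)},B)$ and using Pinsker's inequality, we get
$$\Pr\big(\alpha_{i,u_i}(\sigma)\le\delta,\ z_i\text{ heavy}\big)\le\theta+\sqrt\delta. \tag{4}$$

*Step 2: Bob's next entries are nearly uniform.* Every key of levels $i+1,\dots,j$ has a coordinate that stands for block $i$. Let $B^{(v)}$ collect Bob's entries in these levels for which that coordinate equals $v$. These vectors are disjoint for different $v$.

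Let $U=(G,B_i,B_{>j})$. Given $U$, the block $z_i$ is independent of $B$, and it takes each light value with probability at most $\theta$. By superadditivity,
$$\mathbb E\big[\mathbb 1(z_i\text{ light})\operatorname{def}(B^{(z_i)}\mid U,z_i)\big]\le\theta\,\mathbb E\operatorname{def}(B_{i+1},\dots,B_j\mid U)\le\theta\kappa_i .$$
Let $\Delta_1=\Delta(B^{(z_i)};B_{>j}\mid G')$. Lightness is determined by $G'$, so convexity lets us drop $B_i$ from the conditioning. The inequalities of Pinsker and Jensen then give
$$\mathbb E[\mathbb 1(z_i\text{ light})\,\Delta_1]\le\sqrt{\theta\kappa_i}. \tag{5}$$

The vector $B^{(z_i)}$ contains $B_{i+1,u_{i+1}}$ and, disjointly from it, every possible $\hat B_{i+1}$. If $\Delta_1$ were zero, then $\hat B_{i+1}$ would be uniform and independent of $(z_{i+1},B_{>j})$. By the triangle inequality,
$$\mathbb E\big[\Delta(\hat B_{i+1};B_{>j}\mid G',z_{i+1})\,\big|\,G'\big]\le2\Delta_1. \tag{6}$$

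*Step 3: Alice's next entries are nearly uniform.* Define lightness for $z_{i+1}$ in the same way, using Bob's entry and $G'$. As in Step 1,
$$\Pr(z_{i+1}\text{ heavy}\mid G')\le\theta+\Delta_1. \tag{7}$$
Repeat the derivation of (5) for block $i+1$ and Alice's levels $i+2,\dots,j$. Since $\hat A_{i+1}$ is contained in the vector selected by $z_{i+1}$,
$$\mathbb E\big[\mathbb 1(z_{i+1}\text{ light})\,\Delta(\hat A_{i+1};A_{>j}\mid G',z_{i+1})\big]\le\sqrt{\theta\kappa_i}. \tag{8}$$

By (4)–(8) and Markov's inequality, the probability in question is at most $\sqrt\delta+2\theta+4\sqrt{\theta\kappa_i}/\xi$. Sum over the two parties, over $d$ and over $i$, using $\sqrt{\kappa_i}\le1+\kappa_i$. The total is $O\big(DN(D^{-3}+\ell D^{-4.5})\big)=O(N/D^2)$. ∎

### C. The Frontier Rarely Jumps

Under vertical simulation the frontier would crawl through the first segment, and then leap over all the others. The next lemma excludes such behavior for every scheme. Let
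$$X_t=\max(F_t-F_{t-1}-w-2,\,0).$$

**Lemma 4.** $\sum_t\mathbb EX_t=O(N/D^2)$.

*Proof.* Let $\rho_j$ be the first time at which $j\le F_t+w$, or $N$ if there is none. We first show that
$$\sum_j\mathbb E\,\alpha_{j,u_j}(\rho_j)\le2\xi N. \tag{9}$$
The left side is the sum over $0\le t<N$ of
$$\mathbb E\sum_{j>F_t+w}\big(\alpha_{j,u_j}(t+1)-\alpha_{j,u_j}(t)\big). \tag{10}$$
This term is zero if Bob transmits at time $t+1$. Suppose that Alice transmits a bit $x$. Let $\iota_e\ge0$ be the mutual information between $A_e$ and $x$ given the realized values of $(H_t,A_{<e})$. Then $\iota_e$ is the expected increment of $\alpha_e$ given $(H_t,A_{<e},B)$. These variables also determine whether $e$ is a true index of level above $F_t+w$.

Consequently (10) equals $\mathbb E\sum_ep_e\iota_e$, where the sum is over the indices of level above $F_t+w$ and
$$p_e=\Pr(e\text{ is true}\mid H_t,z^{F_t},A).$$
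Condition on $(H_t,z^{F_t})$. By the product property, $p_e$ depends on $A$ only through $A_{<e}$. Fix $\lambda>0$, and consider the first index with $p_e>\lambda$. Whether a given $e$ is that index is determined by $A_{<e}$. By the chain rule, the conditional expectation of $\sum_{e'\ge e}\iota_{e'}$ given $A_{<e}$ is a conditional entropy of $x$, which is at most one. Hence
$$\mathbb E\sum_e\mathbb 1(p_e>\lambda)\,\iota_e\le\Pr(\max_ep_e>\lambda).$$
Integrating over $\lambda$ bounds (10) by $\mathbb E\max_ep_e$. This is the success probability of the best single guess of a true index of level above $F_t+w$. By Lemma 2(b) it is at most $2\xi$, which proves (9).

Now $X_t$ counts the blocks $j$ with $F_{t-1}+w<j\le F_t-2$. For each of them $\rho_j=t$, and the frontier is driven past $j+1$ at time $t$. So either $j$ is defective or $\alpha_{j,u_j}(\rho_j)>\delta$. By Lemma 3 and (9), the expected number of such blocks is $O(N/D^2)+2\xi N/\delta=O(N/D^2)$. ∎

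## VI. Running a Finite-State Scheme on a General Protocol

Divide time into $T$ windows. For the window that begins at $t_0=mD$, put $f=F_{t_0}$ and $G=(H_{t_0},z^f)$. The *steps* of the window are $t_0+1,\dots,t_0+D-1$, and none of them has a forced move. Its *levels* are $f+1,\dots,f+J$. Since $f$ strictly increases with $m$, each level belongs to at most $J$ windows.

For each value of $G$ we construct a $(D,J\ell,2^{8\ell})$ list scheme. Write a uniformly random protocol of length $J\ell$ as a collection of independent uniform strategies $R^A_y,R^B_y$, with one pair for each string $y$ of fewer than $J$ blocks. Its transcript $y_{f+1},\dots,y_{f+J}$ is given by
$$y_j=y_{j-w-2}\oplus\big\langle R^A_{(y_{f+1},\dots,y_{j-1})},\,R^B_{(y_{f+1},\dots,y_{j-1})}\big\rangle, \tag{11}$$
where $y_j=z_j$ for $j\le f$. This is legitimate because adding a known block merely permutes the strategies.

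We want the true entries in (2) to equal the strategies used in (11). The obstacle is that exponentially many histories $y$ share each key. Alice must decide which history an entry stands for, and she must do so before $\Sigma$ reveals much about that entry.

### A. Recovering a History from a Key

Let $u=(y_{i-w},\dots,y_i)$ be a key of level $i+1$. Say that $u$ *supports* the string $(y_{i+1},\dots,y_{i+80})$ if, for every $i+2\le j\le i+80$, the block $y_j\oplus y_{j-w-2}$ is consistent with $A_{j,(y_{j-w-1},\dots,y_{j-1})}$. The true key supports the true continuation. Call $i$ *regular* if any two keys of level $i+1$ with different last blocks support at most $2^{2\ell}$ common strings.

**Lemma 5.** Each $i\le 2N-w$ is regular with probability at least $1-D^{-3}$.

*Proof.* Fix the two keys and the block $y_{i+1}$, and build the commonly supported strings bit by bit. The two keys consult disjoint sets of entries, because they differ in block $i$. Different partial strings consult different bits of $A$. At a position of Alice, each partial string therefore survives with probability $1/2$, independently of the others. At a position of Bob, it splits in two.

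The number $Z$ of complete strings is thus generation $r=79\ell/2$ of a branching process with generating function $g(s)=(1+s^2)/2$. Since $g(1+x)=1+x+x^2/2$, the first $r$ iterates of $g$ starting from $1+1/(2r)$ are at most $1+1/r$. Hence
$$\Pr(Z>2^\ell)\le2\big(1+1/(2r)\big)^{-2^\ell}.$$
A union bound over the at most $2^{203\ell}$ choices of the keys and of $y_{i+1}$ completes the proof. ∎

### B. Opening Entries

We first describe some bookkeeping that accompanies a genuine run of $\Sigma$. Alice keeps a *record*. It consists of the symbols she has sent and received, and of the indices and values of the entries she has *opened*, in order. Only indices in the levels of the window are considered.

1. At time $t_0$ she opens the entries of $\hat A_f$ in levels $f+1,\dots,f+6$. We call these the *initial* entries.

2. After each step $t$ she performs $w+2$ *rounds*. An index is *active* in a round if, given $G$ and her record at the start of the round, it has probability at least $1/2$ of being marked by her at time $t$. For each active $(i,u)$ and each $0\le r\le6$, she opens all unopened entries of level $i+r$ whose key arises by shifting $r$ arbitrary blocks into $u$. She opens them one at a time, in a fixed order.

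3. Just before opening an entry $(j,u)$, she tries to give it a *label* $(y_{f+1},\dots,y_{j-1})$. She sets $(y_{j-w-1},\dots,y_{j-1})=u$, and gives up if this contradicts the known blocks $z_i$, $i\le f$. She then treats $i=j-w-2,\dots,f+1$ in decreasing order. Among the open indices $(i+1,u')$ for which the open entries verify that $u'$ supports $(y_{i+1},\dots,y_{i+80})$, she takes the one opened *first*, and lets $y_i$ be the last block of $u'$. If there is no such index, she gives up.

Bob does the same with his own entries. All of Alice's decisions depend only on $G$ and her record. So, given $G$ and both records, $A$ and $B$ remain independent, and the law of $A$ depends only on $G$ and Alice's record.

### C. The List Scheme

In the list scheme Alice holds $R^A$ instead of $A$, and maintains only the record. When it is her turn to transmit, she draws the bit from its conditional law given $G$ and the record.

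When she opens an entry whose conditional law is $P$ and whose label is $y$, she reads $R^A_y$. She then draws the value of the entry from a maximal coupling of $P$ with the uniform law, conditioned on the uniform variable being $R^A_y$. The initial entries are treated together, by a single maximal coupling. An entry without a label is drawn from $P$. In the end she outputs the labels of the first $2^{8\ell}$ entries she opened, padded with zeros.

A label determines its index, so no strategy $R^A_y$ is read twice. When one is read, it is uniform and independent of all that came before. By induction, the pair of records therefore has exactly the same law as in the genuine run given $G$.

We may thus place both experiments on one probability space, by drawing $(R^A,R^B)$ from its conditional law given $G$ and the records of the genuine run. A labeled non-initial entry with value $a$ then equals the strategy read for it with conditional probability $\min(1,\mathrm{Unif}(a)/P(a))$. Call a non-initial entry *skewed* if $P(a)>(1+\delta)\mathrm{Unif}(a)$.

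Let $Q_m$ be the progress of this list scheme, and let $\Gamma=\Gamma(D,J\ell,2^{8\ell})$. By definition, $\mathbb E[Q_m\mid G]\le\Gamma$.

### D. Analysis

**Lemma 6.** $\ell\,\mathbb EF_N\le T\big(\Gamma+O(\ell)\big)$.

*Proof.* Say that a window *fails* if one of the following events occurs, for either party, at some step $t$ of the window. In (d)–(f), "open" refers to the first $2^{8\ell}$ entries opened by the end of step $t$.

(a) $X_t>0$, or some level of the window is not regular.

(b) More than $2^{\ell/2}$ indices are active in one round, or more than $2^{\ell/2}$ entries are skewed.

(c) For some level $i$ of the window, the frontier is driven past $i+1$ at time $t$, and in some round of that step $(i,u_i)$ is inactive although the true entries of levels $f+1,\dots,i+1$ were opened before the round.

(d) A true entry of level above $F_{t-1}+20$ is open.

(e) One of the first $2^{\ell/2}$ open skewed entries is true and has level above $F_{t-1}+4$.

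(f) For some regular $i$ with $F_{t-1}\le i\le F_{t-1}+19$, an open index of level $i+1$ has a key that supports $(z_{i+1},\dots,z_{i+80})$ and does not end in $z_i$.

(g) An initial entry, or a labeled true entry that is not skewed, differs from the strategy read for it.

*Failures are rare.* We show that the probabilities of each event, summed over the windows, total $O(N/D^2)$. For (a) this follows from Lemmas 4 and 5.

For (b), let $\Psi_m$ be the sum of $\alpha_e(N)$ over the indices in the levels of the window. By (3), $\sum_m\mathbb E\Psi_m\le JN$. Whether $e$ is one of these indices is determined by $(H_{t_0},A_{<e},B)$. By the submartingale property, the same sum taken at any time $t\ge t_0$ has expectation at most $\mathbb E\Psi_m$. So the expected number of active indices in a round is at most $2\mathbb E\Psi_m/\delta$.

Next, consider the deficiency of the unopened entries of the window, given $G$ and the record. Before any opening, its expectation is at most $\mathbb E\Psi_m$, by convexity and the chain rule. Each transmitted bit raises its expectation by at most one. Each opening lowers its expectation by the expected deficiency of what is opened. The deficiencies of the laws $P$ therefore have expected sum at most $\mathbb E\Psi_m+D$.

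In nats, the deficiency of $P$ is $\sum_aP(a)(\ln x_a-1+1/x_a)$, where $x_a=P(a)/\mathrm{Unif}(a)$, plus the uniform measure of the values outside the support of $P$. The expression in parentheses is nonnegative, and it is at least $\delta^2/8$ when $x_a>1+\delta$. So the expected number of skewed entries is at most $8(\mathbb E\Psi_m+D)/\delta^2$. By Markov's inequality, the total for (b) is $O(D^2N\delta^{-2}2^{-\ell/2})$.

For (c), fix $t$, $i$ and the round. The event is determined by $G$, $H_t$, $B$ and Alice's record at the start of the round, because on this event they determine $z^{i+1}$. Given these variables, an inactive index is unmarked with probability above $1/2$. If $(i,u_i)$ is unmarked, then block $i$ is defective. The frontier is driven past each position at most once, so the total is at most $2(w+2)$ times the expected number of defective blocks. Lemma 3 applies.

For (d)–(f), the entries opened by the end of step $t$, and their skewness, are determined by $(A,H_t,z^{F_{t-1}})$. We apply Lemma 2 at time $t-1$.

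- For (d), use part (b) with $\Lambda=2^{8\ell}$ and $r=20$.
- For (e), use part (b) with $\Lambda=2^{\ell/2}$ and $r=4$.
- For (f), list the values of $(z_{F_{t-1}+1},\dots,z_{i+80})$ that would cause the event. There are at most $2^{8\ell}$ choices of the open index, and at most $2^{19\ell}$ choices of the blocks up to $z_i$. By regularity there are then at most $2^{2\ell}$ continuations. Use part (a) with $\Lambda=2^{29\ell}$ and $r=80$.

In each case the probability is at most $2\xi$ per step, so the total is at most $2\xi N$.

Finally, (g) has probability at most $\xi+J\delta$ per window, since $(t_0,f)$ is fresh and the window has $J$ true entries per party.

*A window that does not fail keeps up with the frontier.* Suppose that none of the events occurs. By (b), each party opens $O(D\,2^{6.5\ell})\le2^{8\ell}$ entries, so the truncations in (d)–(f) and in the output have no effect.

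We claim that after round $r$ of step $t$, the true entries of the window are open up to level
$$\min(F_{t-1}+r,\,F_t)+4 .$$
We argue by induction, starting from the initial entries. There is something to prove only if $p=F_{t-1}+r-1<F_t$, and then we must reach level $p+5$. If $p-1\le f$, the initial entries suffice. Otherwise, by (c), the true index of level $p-1$ is active, and the round opens the true entries up to level $p+5$. This proves the claim. By (a), $w+2$ rounds are enough, so step $t$ ends with the true entries open up to level $F_t+4$.

Together with (d), this shows that a non-initial true entry opened at step $t$ has a level $j$ satisfying
$$F_{t-1}+4<j\le F_{t-1}+20. \tag{12}$$
By (e), it is not skewed.

We next check that its label is $(z_{f+1},\dots,z_{j-1})$. Suppose that the blocks after $i$ have been recovered correctly, where $f<i\le j-w-2$. By (12), $i+80\le F_{t-1}+4$. So the true index $(i+1,u_{i+1})$ is already open, and so are the entries verifying that it supports the continuation. The index that Alice selects was therefore opened no later than the true one.

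Let $t'$ be the step in which $(i+1,u_{i+1})$ was opened, taking $t'=t_0+1$ if it is initial. In either case $F_{t'-1}\le i\le F_{t'-1}+19$. Since $i$ is regular and (f) does not occur at step $t'$, the selected key ends in $z_i$. The label is therefore correct. Initial true entries also have correct labels.

By (g), for both parties, all true entries up to level $F_{t_0+D-1}+4$ equal the strategies indexed by the true history. So (11) and (2) produce the same blocks up to that level, and both lists contain the corresponding labels. Hence $Q_m\ge\ell(F_{t_0+D-1}-f)$.

*Summation.* In every window, failing or not,
$$\ell(F_{t_0+D}-F_{t_0})\le Q_m+(w+2)\ell+J\ell\,\mathbb 1(\text{the window fails})+\ell\sum_{t=t_0+1}^{t_0+D}X_t .$$
Take expectations and sum over the windows. The last two terms contribute $O(J\ell N/D^2)=O(\ell T)$. ∎

## VII. Convergence to the General Interactive Capacity

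**Theorem 1.** Let $\gamma=1/11000$. There is an absolute constant $c$ such that, in the model of Section II, for every binary-input memoryless channel of positive capacity and all $k,M\ge1$,
$$\mathsf C_{\mathsf I}\le \mathsf C_{\mathsf I}(\mathcal M_k)\le \mathsf C_{\mathsf I}+c\,2^{-\gamma k},\qquad \mathsf C_{\mathsf I}\le \mathsf C_{\mathsf I}(\Phi_M)\le \mathsf C_{\mathsf I}+c\,M^{-\gamma}.$$

*Proof.* By (1), applied with $k=\lfloor\log M\rfloor$, it suffices to prove the upper bound for $\mathcal M_k$. Small values of $k$ are covered by the choice of $c$. Let $D=2^{\lfloor k/10300\rfloor}$, so that $(w+3)\ell\le k$.

Let $0<R\le1$ be achievable for $\mathcal M_k$. For large $n$, pad the corresponding scheme to $N=TD$ uses, where $T=\lceil n/(RD)\rceil$, and run it on the ensemble (2). Its error probability is $o(1)$.

If Alice's estimate is correct and $F_N\le K-w$, then she has guessed the $w$ blocks that follow the frontier. By Lemma 2(a), this has probability at most $2\xi$. Therefore
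$$\mathbb EF_N\ge(1-2\xi-o(1))(K-w).$$
As $n\to\infty$ we have $K\ell/T\to RD$. Since $J\ell\le D^2$ and $2^{8\ell}=D^{800}$, Lemmas 6 and 1 give
$$(1-2\xi)RD\le\Gamma+O(\ell)\le D\,\mathsf C_{\mathsf I}+O(\log^3D).$$
Hence $R\le \mathsf C_{\mathsf I}+O(k^32^{-k/10300})\le\mathsf C_{\mathsf I}+O(2^{-\gamma k})$. ∎

**Corollary 1.** Under the assumptions of Theorem 1:

1. $\mathsf C_{\mathsf I}(\Phi_M)=\mathsf C_{\mathsf{Sh}}$ for every $M$ if and only if $\mathsf C_{\mathsf I}=\mathsf C_{\mathsf{Sh}}$.
2. If the permitted number of states tends to infinity with the length, however slowly, then the capacity is exactly $\mathsf C_{\mathsf I}$.
3. On the binary symmetric channel with crossover probability $0<\varepsilon<1/2$, Markovian protocols of some order $O(\log(1/\varepsilon))$ have capacity within $\varepsilon$ of $\mathsf C_{\mathsf I}$.

*Proof.* The first statement follows by letting $M\to\infty$. For the second, the family eventually contains $\Phi_M$ for every fixed $M$. For the third, take $k=\lceil\gamma^{-1}\log(c/\varepsilon)\rceil$, which is allowed because $c$ does not depend on the channel. ∎

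## VIII. Concluding Remarks

For alternating protocols over binary-input memoryless channels, with a predetermined order of speakers, the worst-case benefit of a bounded state-space vanishes at least polynomially in the number of states. This is consistent with [1, Theorem 2]. In a typical Markovian protocol, trajectories from different states merge quickly, which makes future states cheap to find. In the ensemble (2) they never merge. These protocols form a vanishing fraction of $\mathcal M_k$, and yet they carry essentially all the difficulty of the general problem. In particular, by Corollary 1, the conjecture $\mathsf C_{\mathsf I}=1-\Theta(\sqrt\varepsilon)$ is equivalent, in this model, to the same statement for protocols that remember only $\Theta(\log(1/\varepsilon))$ bits, with a sufficiently large constant.

Theorem 1 compares capacities and does not evaluate them. Its constants were not optimized, and it says nothing for small $M$. We do not know the best exponent $\gamma$, or whether a channel with $\mathsf C_{\mathsf I}<\mathsf C_{\mathsf{Sh}}$ can have $\mathsf C_{\mathsf I}(\Phi_M)=\mathsf C_{\mathsf I}$ for some finite $M$.

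## Appendix: Proof of Lemma 1

Write $\Gamma=\Gamma(D,L,\Lambda)$ and $C=\mathsf C_{\mathsf{Sh}}$. We may assume that $\Gamma>4$. We build a scheme for general protocols using shared random bits, and remove those bits in the last step.

*Step 1: short messages.* A message of $b$ bits can be sent with error probability at most $2^{-b}$ in $O(b/C)$ uses.

To see this, let $I$ be the mutual information under a uniform input, and let $p$ be the posterior probability of input $0$. The Bhattacharyya parameter is $\beta=\mathbb E\,2\sqrt{p(1-p)}$. The capacity is at most the larger of the divergences of the two output laws from their average, so $C\le2I$. From $h(p)\ge4p(1-p)$ we get $I\le1-\beta^2\le2(1-\beta)$. Thus $\beta\le1-C/4$.

A code with $2^b$ words and minimum distance $d=\lceil8b/C\rceil$ then has error probability at most $2^b\beta^d\le2^{-b}$. The Gilbert–Varshamov bound provides such a code of length $O(d)$.

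By exchanging a shared random linear hash and a verdict, the parties can therefore test two strings for equality, with error probability $2^{-b}$, in $O(b/C)$ uses.

*Step 2: from lists to an agreed prefix.* Suppose that the parties hold lists and agree on a prefix $y$ of the transcript, which is initially empty. Each party extends $y$ to a candidate of length $L$. At its own positions it follows the protocol. At the other positions it follows the majority of those strings in its list that extend the candidate so far, choosing $0$ in a tie.

The parties locate the first disagreement between their candidates by binary search. If there is none, they hold the whole transcript. Otherwise the common part is correct, and so is the disputed bit of the party who owns that position. Both parties extend $y$ through this bit. For the other party, the number of list strings that extend $y$ is at least halved.

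After $\lfloor2\log\Lambda\rfloor+1$ iterations, either the whole transcript is known or one of the lists has no string extending $y$. In both cases $|y|$ is at least the progress of the lists. The procedure makes $O(\log^2D)$ equality tests. It can be run on a fixed schedule of $O(\log^3D/C)$ uses, with error probability at most $D^{-15}$.

*Step 3: a scheme of fixed length.* Any protocol $\phi$ of length $L$ can be made uniformly random. Let $\mu$ be a shared random Boolean function on strings. To a string $y$ associate the string $x$ with $x_i=y_i\oplus\mu(y^{i-1})$, and put
$$\phi'_i(y^{i-1})=\phi_i(x^{i-1})\oplus\mu(y^{i-1}).$$
Since $x^{i-1}$ involves $\mu$ only on shorter strings, $\phi'$ is uniform. Each prefix of its transcript determines the corresponding prefix for $\phi$.

A *stage* applies this transformation, with a new $\mu$, to the next $L$ bits of the protocol, which is extended by zeros if necessary. It runs a list scheme of expected progress at least $\Gamma-1$, applies Step 2, and keeps the longest even-length prefix obtained.

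Run $g=D^9$ stages. If Step 2 were error-free, the progress values would be independent, identically distributed and bounded by $D^2$. By Chebyshev's inequality, their sum would be below $g(\Gamma-2)$ with probability at most $D^{-5}$. Rounding costs at most one bit per stage. Adding the errors of Step 2, we obtain a scheme $\Sigma_0$ for all protocols of some even length $n_0\ge g(\Gamma-4)$. Its error probability is at most $D^{-4}$, and it takes
$$N_0=g\big(D+O(\log^3D/C)\big)$$
channel uses.

*Step 4: reducing the error.* Let $a_0=D$ and $a_{j+1}=\lfloor a_j^{3/2}\rfloor$. Suppose that $\Sigma_j$ simulates $n_j$ bits in $N_j$ uses, with error probability at most $a_j^{-4}$.

The scheme $\Sigma_{j+1}$ runs $\Sigma_j$ a total of $a_j$ times, with independent randomness. After each run the parties check, with error probability at most $a_j^{-8}$, that their estimates are equal and that each estimate is consistent with its holder's functions. These conditions hold exactly when both estimates are correct. The parties advance if the check passes, and repeat the segment otherwise.

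They complete $n_{j+1}=(a_j-1)n_j$ bits unless a check errs or two runs fail. The error probability is thus at most
$$\Big(a_j+\binom{a_j}2\Big)a_j^{-8}\le a_j^{-6}\le a_{j+1}^{-4}.$$
Also $N_{j+1}=a_j\big(N_j+O(\log a_j/C)\big)$. Since $a_{j+1}\ge2a_j$ and $\log a_j\le1.5^j\log D$, we get, uniformly in $j$,
$$\frac{N_j}{n_j}\le\big(1+O(1/D)\big)\,\frac{D+O(\log^3D/C)}{\Gamma-4}. \tag{13}$$
The number $b_j$ of shared bits satisfies $b_{j+1}=a_j\big(b_j+O(n_j\log a_j)\big)$, so $b_j=o(n_ja_j)$ as $j\to\infty$.

*Step 5: removing the shared bits.* Given a large $n$, choose $j$ with
$$n_ja_j\le n<n_{j+1}a_{j+1}\le n_ja_j^{5/2}.$$
Run $\Sigma_j$ on $\lceil n/n_j\rceil$ consecutive segments, reusing the same shared bits. Until the first error, each segment is a fixed protocol, determined by the true transcript. The union bound therefore gives error probability $O(a_j^{-3/2})=o(1)$, and only $o(n)$ shared bits are used.

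Suppose that some input of the channel has a non-deterministic output. Bob sends that input repeatedly, Alice extracts fair bits from the outputs by von Neumann's method [16], and she sends them to Bob with a block code. For the fixed channel this takes $o(n)$ uses and fails with probability $o(1)$. Hence $1/\mathsf C_{\mathsf I}$ is at most the right side of (13).

Otherwise the channel is noiseless and $\mathsf C_{\mathsf I}=1$. The same conclusion then holds, because even with shared randomness no rate above one is achievable.

In both cases, since $\mathsf C_{\mathsf I}\le C\le1$, rearranging gives $\Gamma\le D\,\mathsf C_{\mathsf I}+O(\log^3D)$. ∎
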